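# Centipedes Are Complete: The Shape of Arbitrary Coordination Tasks under Bounded Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Zvi and Moses identified the causal structures, called centipedes and centibrooms, that underlie partially ordered responses to external events. They asked what more general specifications require. We answer this for arbitrary relations between inputs and outputs, in their model of reliable deterministic agents with a global clock and independently chosen message delays. A task consists of a specification, to be met under all delivery schedules, and a goal, to be met under a given one. We prove that a schedule of one network can replace a schedule of another, for all tasks, if and only if it has all of the other's centipedes and bound guarantees from inputs to outputs. We deduce that every task with finitely many input and output ports has a finite *shape*. This is a finite list of finite sets of centibrooms and guarantees, the same for all networks, such that the task is achievable exactly when one of these sets is present. If the inputs also range over finite sets, then messages of a size that depends only on the task suffice. For tasks given by finite tables, a shape can be computed when there are two output ports. With three, no algorithm can compute a shape or bound its size.

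## Categories and Subject Descriptors

[**Artificial intelligence**]: Reasoning about belief and knowledge; Cooperation and coordination. [**Theory of computation**]: Distributed computing models; Computability.

## 1. INTRODUCTION

What agents can do together depends on the pattern in which their messages arrive. For a few tasks this dependence is understood exactly. Acting in a prescribed order requires nested knowledge, and in an asynchronous system nested knowledge requires a message chain [6]. Ben-Zvi and Moses [1, 2] showed that, given a global clock and bounds on delays, the chain is replaced by a *centipede*: a chain from whose nodes the bounds guarantee delivery to the successive agents. Simultaneous action requires a *broom*, a single informed node with guaranteed delivery to a whole group. In [4] they introduced chains of brooms, called *centibrooms*, and showed that a preorder on responses requires a centibroom along each of its paths. Related analyses treat timing constraints [3, 10, 11], systems without clocks [7], and crashes [16].

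Each of these analyses starts from a particular family of tasks and reads an epistemic precondition off its specification. At the end of [4], the authors ask what is required when responses depend on triggers through arbitrary Boolean functions, and on one another in more general ways. It is not clear that a general answer should exist. New tasks might call for ever new structures, and knowledge about the inputs might not be the only relevant resource. In a wait-free model, for instance, Goubault et al. [12] found a task whose unsolvability is explained by no formula of their epistemic language. Even a small task can fall outside the known families.

EXAMPLE 1. *Radio stations $\mathsf A$ and $\mathsf B$ use frequencies 1 and 2, out of $n$ available. An order to exchange frequencies may arrive at a remote office at dawn. At noon each station picks a frequency. Whatever the message delays, they must not pick the same one, and without an order each must keep its own. Under which patterns of delivery can they carry out the exchange?*

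For $n=2$ the stations must switch together, which takes a broom. For $n\ge4$ it is necessary and sufficient that each can know that the other knows of the order. For $n=3$ the specification suggests the same precondition, but it is no longer sufficient. The answer is a centipede for $\mathsf{ABA}$ *or* one for $\mathsf{BAB}$. The exchange prescribes no order of action, yet all three answers are made of centibrooms. We show that this always happens.

Call a task *achievable* under a delivery schedule if some protocol meets its specification under all schedules, and its goal under this one. Inputs and outputs occur at designated agent-time nodes, called *ports*. Throughout, agents are reliable and deterministic, they share a clock, and every combination of delays within the bounds is possible. We obtain the following results.

- **Centipedes are complete** (Theorem 1). A schedule of one network supports every task that a schedule of another network supports if and only if it has all of the latter's centipedes and guarantees from input ports to output ports. In that case it can emulate every protocol for the other network. There may be infinitely many ports, so reactive tasks of unbounded duration are included.

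- **Every task with finitely many ports has a finite shape** (Theorem 2). Achievability is equivalent to one finite positive combination of centibrooms and guarantees, for all networks and all placements of the ports. The task need not be monotone, and its value sets may be infinite.

- **These tasks have a normal form** (Theorem 3). It suffices to forward the input values and a fixed set of bounded counters.

- **Shapes are computable for two output ports, and uncomputable for three** (Theorems 4 and 5). Here tasks are given by finite tables.

Thus the programme of [4], which passes from a task to nested common knowledge and then to centibrooms, succeeds for every task with finitely many ports. No further causal structure is needed. The first of its two steps, however, cannot be mechanized.

Several ideas come from earlier work. Theorem 1 has the form of Blackwell's comparison of experiments [5]. Dolev [8] proved an invariance theorem in a similar spirit for quantum tasks in a fixed spacetime, where deliveries are not uncertain. Parikh and Krasucki [17] described the level of knowledge of a fact as a subword-closed language, and applied Higman's lemma to such languages. What is new here is that these languages determine achievability for every task. Our counters resemble the information levels of Varghese and Lynch [19], which [15] identifies with iterated knowledge. Loop contractibility was used to prove undecidability of wait-free solvability in [9, 13].

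Section 2 presents the model and the known facts about centipedes. Section 3 proves the emulation theorem, and Section 4 derives shapes and the normal form. Section 5 studies computability, and Section 6 concludes.

## 2. BACKGROUND

## 2.1 Synchronous networks

A network is a finite directed graph of agents, with a bound $b_{ij}\in\{1,2,\dots\}\cup\{\infty\}$ on each channel $(i,j)$. Agents take steps at times $0,1,2,\dots$. A *node* $\langle i,t\rangle$ is an agent together with a time. For each channel and sending time, the environment freely chooses a delay between $1$ and $b_{ij}$. An infinite delay means that the message is lost. The bounds in [4] are finite, and our results also hold when only finite bounds are allowed.

We record these choices by listing the early deliveries. A **schedule** $d$ is a set of arcs $(\langle i,t\rangle,\langle j,t+s\rangle)$ with $1\le s<b_{ij}$, at most one for each channel and sending time. All other messages take the full time $b_{ij}$. Every subset of a schedule is a schedule.

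Let $\delta(i,j)$ be the distance from $i$ to $j$ under the weights $b$. The *bound guarantee* $\langle i,t\rangle\dashrightarrow\langle j,t'\rangle$ holds if $t+\delta(i,j)\le t'$. A *walk* in $d$ is a sequence of steps, each a bound guarantee or an arc of $d$. We write $v\leadsto_d z$ if there is a walk from $v$ to $z$. If $d$ lists the early deliveries of the messages actually sent in a run, then $\leadsto_d$ is the *syncausality* relation of that run [1]. The part of $d$ visible at a node $z$ is
$$d|z=\{e\in d:\ \mathrm{head}(e)\leadsto_d z\}.$$
The following properties are immediate from the definitions.

FACT 1.
1. *If $v\leadsto_d z$ and $v\ne z$, then $v$ is strictly earlier than $z$.*
2. *Both $\leadsto_d$ and $d|z$ grow with $d$. If $v\leadsto_d z$, then $d|v\subseteq d|z$.*
3. *Every walk in $d$ that ends at $z$ is a walk in $d|z$. Hence $z\dashrightarrow v$ implies $(d|z)|v=d|z$.*

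## 2.2 Tasks and views

Fix a set $U$ of *input ports* and a set $\Sigma$ of *output ports*. An **installation** $N$ is a network together with a node for each port. We identify a port with its node when $N$ is understood. A **scenario** $\sigma=(N,r)$ is an installation together with one of its schedules.

The environment supplies a value $x_u\in X_u$ at each input port $u$, and the protocol produces a value $y_\theta\in Y_\theta$ at each output port $\theta$. The value sets are nonempty, and we write $X=\prod_u X_u$ and $Y=\prod_\theta Y_\theta$. Protocols may depend on the installation, and local computation is unrestricted. The outputs of protocol $P$ on input $x$ under schedule $d$ are denoted by $\mathrm{out}_P(x,d)$.

DEFINITION 1 (TASK). *A **task** $T$ consists of value sets for the ports, a specification $S\subseteq X\times Y$, and a goal $\Gamma\subseteq X\times Y$. It is **achievable** in $(N,r)$ if some protocol $P$ for $N$ satisfies, for all $x\in X$,*
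$$(x,\mathrm{out}_P(x,d))\in S\ \text{ for every schedule } d,\qquad (x,\mathrm{out}_P(x,r))\in\Gamma .$$

A trivial goal gives ordinary solvability. For a response problem of [4], place a port at every node of the relevant agents. Let $S$ be the problem's specification, and let $\Gamma$ say that a given response occurs by time $t'$ on a given pattern of triggers.

The protocol may be chosen with $r$ in mind, and in general it must be. Suppose that at most one of two agents may act, only after a trigger, and that the goal is for one of them to do so. If they learn of the trigger over separate lossy channels and cannot otherwise communicate, then either delivery alone suffices, but no protocol exploits both.

The *view* of an output port is $\mathrm{view}_\theta(x,d)=\big(d|\theta,\ (x_u)_{u\leadsto_d\theta}\big)$. The next lemma is the usual full-information principle.

LEMMA 1. *A function $F(x,d)\in Y$ equals $\mathrm{out}_P$ for some protocol $P$ if and only if each component $F_\theta$ depends only on $\mathrm{view}_\theta$.*

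PROOF. By Fact 1, $d|\theta$ determines the set $\Pi=\{v:v\leadsto_d\theta\}$. Whether a given message is delivered at $v\in\Pi$ depends on the arcs that end at $v$ or earlier on the same timeline, and these belong to $d|\theta$. If the message is delivered there, its sender is in $\Pi$. By induction on time, the view determines the local states at all nodes of $\Pi$. Conversely, if each agent sends its time-stamped history on every channel at every step, then $\theta$ learns its view. □

## 2.3 Centipedes, centibrooms and knowledge

As in [3], the legs of our structures may end at different times.

DEFINITION 2 (CENTIBROOM, [4]). *A **type** of length $k\ge0$ is a tuple $\langle u;G_1,\dots,G_k\rangle$ with $u\in U$ and nonempty sets $G_h\subseteq\Sigma$. A schedule $d$ **contains** it if there are nodes*
$$u\leadsto_d\beta_1\leadsto_d\cdots\leadsto_d\beta_k\quad\text{with}\quad\beta_h\dashrightarrow\theta\ \text{ for all }h\text{ and }\theta\in G_h .$$
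*These nodes form a **centibroom**. If $G_h=\{\theta_h\}$ for all $h$, they form a **centipede** for the word $\theta_1\cdots\theta_k$.*

Let $L_u(d)\subseteq\Sigma^*$ be the set of words that have a centipede from $u$ in $d$. Let $D_u=\{\theta\in\Sigma:u\dashrightarrow\theta\}$. The language $L_u(d)$ grows with $d$ and includes $D_u^*$. It is closed under deleting a letter, doubling a letter, and prefixing a letter of $D_u$. It includes the one-letter word $\theta$ exactly when $u\leadsto_d\theta$.

The next three lemmas are essentially contained in [1–4]. We prove them in the form needed here.

LEMMA 2. $L_u(d|\theta)=D_u^*\cup\{w: w\theta\in L_u(d)\}$.

PROOF. All nodes of a centipede for $w\theta$ precede $\theta$, so Fact 1 gives the inclusion $\supseteq$. Conversely, take a centipede for $w$ in $d|\theta$, and a walk in $d|\theta$ from $u$ through its nodes, ending at the last one. If the walk uses no arc, then $w\in D_u^*$. Otherwise let $z$ be the head of its last arc. Every node $\beta_h$ after this arc satisfies $z\dashrightarrow\beta_h$, and can be replaced by $z$. Since $z\leadsto_d\theta$, appending the node $\theta$ gives a centipede for $w\theta$. □

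LEMMA 3. *Let $\Sigma$ be finite.*

a) *A schedule $d$ contains $\langle u;G_1,\dots,G_k\rangle$ if and only if $G_1^*\cdots G_k^*\subseteq L_u(d)$.*

b) *$L_u(d)$ is a finite union of languages of this form.*

PROOF. Let $H$ be the latest time of an output port. All nodes of a centipede have times at most $H$.

(a) Given a centibroom, repeat or skip its nodes to obtain each word. Conversely, let the word $g_h$ list $G_h$, and take a centipede for $g_1^{H+1}\cdots g_k^{H+1}$. Along it, the node changes at most $H$ times. So for each $h$, some copy of $g_h$ is served by a single node. These nodes form a centibroom.

(b) There are finitely many chains $u\leadsto_d\beta_1\leadsto_d\cdots\leadsto_d\beta_k$ with distinct $\beta_h$ for which all the sets $G_h=\{\theta:\beta_h\dashrightarrow\theta\}$ are nonempty. Every centipede becomes such a chain when its repeated nodes are merged. □

For Boolean inputs, say that $K_\theta\varphi$ holds at $(x,d)$ if $\varphi$ holds at all pairs with the same view at $\theta$. Common knowledge $C_G\varphi$ is the conjunction of all nestings of the operators $K_\theta$, $\theta\in G$, applied to $\varphi$. For $w=\theta_1\cdots\theta_k$, let $\varphi_{u,w}$ denote $K_{\theta_k}\cdots K_{\theta_1}(x_u=1)$.

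LEMMA 4 (KNOWLEDGE GAIN). *The formula $\varphi_{u,w}$ holds at $(x,d)$ if and only if $x_u=1$ and $w\in L_u(d)$.*

PROOF. We use induction on the word, the empty word being trivial. Suppose that $x_u=1$ and $w\theta\in L_u(d)$. Any $(x',d')$ with the same view at $\theta$ has $x'_u=1$ and $d'\supseteq d|\theta$. By Lemma 2, it satisfies $\varphi_{u,w}$.

Conversely, suppose that $K_\theta\varphi_{u,w}$ holds. Then $x_u=1$. Also $u\leadsto_d\theta$, since otherwise $x_u$ could be changed without changing the view. The pair $(x,d|\theta)$ has the same view as $(x,d)$, so $w\in L_u(d|\theta)$. Both cases of Lemma 2 now give $w\theta\in L_u(d)$. □

## 3. CENTIPEDES & THE EMULATION OF PROTOCOLS

Let $\sigma=(N,r)$ and $\sigma'=(N',r')$ be scenarios over the same ports. Their networks need have nothing in common. Using primes for objects of $N'$, define
$$\sigma\preceq\sigma'\quad\text{iff}\quad D_u\subseteq D'_u\ \text{ and }\ L_u(r)\subseteq L'_u(r')\ \text{ for all }u\in U.$$

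THEOREM 1 (EMULATION). *For any sets of ports, finite or infinite, the following are equivalent.*

a) $\sigma\preceq\sigma'$.

b) *There is a map $\Phi$ from schedules of $N'$ to subsets of $r$, with $\Phi(r')=r$, such that for every protocol $P$ for $N$, over any value sets, some protocol $P'$ for $N'$ satisfies*
$$\mathrm{out}_{P'}(x,d')=\mathrm{out}_P(x,\Phi(d'))\qquad\text{for all }x,d'.$$

c) *Every task achievable in $\sigma$ is achievable in $\sigma'$.*

The main implication is from (a) to (b). Condition (a) concerns one input and one chain at a time, in a single schedule. For (b), the ports of $N'$ must act as if they were all in the same run of $N$, and they must do so under every schedule, although each sees only part of it. We achieve this by declaring a part $r|z$ of $r$ to have happened whenever all of its centipedes are present in the real schedule.

PROOF. **(a) implies (b).** For schedules $d$ of $N$ and $d'$ of $N'$, write $d\sqsubseteq d'$ if $L_u(d)\subseteq L'_u(d')$ for all $u$. Since $D_u\subseteq D'_u$, Lemma 2 gives
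$$d\sqsubseteq d'\ \Longrightarrow\ d|\theta\sqsubseteq d'|\theta\qquad(\theta\in\Sigma).\tag{1}$$
Define
$$Z(d')=\{z\text{ a node of }N:\ r|z\sqsubseteq d'\},\qquad \Phi(d')=\bigcup_{z\in Z(d')}r|z .$$
By (a), every node lies in $Z(r')$. Each arc $e\in r$ belongs to $r|\mathrm{head}(e)$, so $\Phi(r')=r$.

Fix $d'$ and an output port $\theta$. If $v\leadsto_r z$ and $z\in Z(d')$, then $r|v\subseteq r|z$, and so $v\in Z(d')$. In particular, the head of every arc of $\Phi(d')$ is in $Z(d')$. Taking the head of the last arc of a walk, and using $\Phi(d')\subseteq r$, we obtain:

$(*)$ *If a walk in $\Phi(d')$ ends at $\theta$ and uses an arc, then all its arcs lie in a single set $r|z$ with $z\in Z(d')$ and $z\dashrightarrow\theta$.*

We first show that $d'|\theta$ determines $\Phi(d')|\theta$. We have
$$\Phi(d')|\theta=\bigcup\{\,r|z:\ z\in Z(d'),\ z\dashrightarrow\theta\,\}.\tag{2}$$
An arc on the left begins a walk to $\theta$, so it lies on the right by $(*)$. Conversely, each $z$ on the right satisfies $r|z=(r|z)|\theta\subseteq\Phi(d')|\theta$, by Fact 1.

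Now let $z\dashrightarrow\theta$. If $z\in Z(d')$, then (1) gives $r|z=(r|z)|\theta\sqsubseteq d'|\theta$, so $z\in Z(d'|\theta)$. The converse holds because $d'|\theta\subseteq d'$. Hence the right side of (2) is unchanged when $d'$ is replaced by $d'|\theta$.

Next we show that $\theta$ receives the inputs that it needs. Take a walk in $\Phi(d')$ from an input port $u$ to $\theta$. If it uses no arc, then $\theta\in D_u\subseteq D'_u$. Otherwise $(*)$ gives $z\in Z(d')$ with $\theta\in L_u(r|z)\subseteq L'_u(d')$. In either case $u\leadsto_{d'}\theta$ in $N'$.

So the view of $\theta$ at $(x,d')$ in $N'$ determines its view at $(x,\Phi(d'))$ in $N$. By Lemma 1, applied in both installations, $(x,d')\mapsto\mathrm{out}_P(x,\Phi(d'))$ is the output function of a protocol for $N'$.

**(b) implies (c).** If $P$ achieves a task in $\sigma$, then $P'$ achieves it in $\sigma'$.

**(c) implies (a).** We use Boolean inputs. If $\theta\in D_u$, the specification $y_\theta=x_u$, with a trivial goal, is achievable in $\sigma$. Meeting it under the empty schedule of $N'$ requires $\theta\in D'_u$.

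Let $w=\theta_1\cdots\theta_k\in L_u(r)$ with $k\ge1$. Consider the task in which $\theta_h$ outputs a bit $a_h$, so that a port may output several bits. The specification is $x_u\ge a_1\ge\cdots\ge a_k$, and the goal is $a_k=x_u$. By Lemma 4, it is achieved in $\sigma$ by setting $a_h=1$ exactly when $\varphi_{u,\theta_1\cdots\theta_h}$ holds. In any protocol for $N'$ that meets the specification, $a_h=1$ implies $\varphi_{u,\theta_1\cdots\theta_h}$, by Lemma 1 and induction on $h$. Achieving the goal under $r'$ therefore requires $w\in L'_u(r')$. □

When all bounds are infinite, guarantees hold only along timelines, and centipedes are ordinary message chains. Theorem 1 then says that the chains of Chandy and Misra are complete for coordination over lossy channels.

## 4. CHARACTERIZING TASKS WITH FINITELY MANY PORTS

From now on $U$ and $\Sigma$ are finite. The networks, the times at which ports are placed, and the value sets remain arbitrary.

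## 4.1 Shapes

DEFINITION 3 (SHAPE). *A **bundle** is a finite set of types and of guarantees $u\dashrightarrow\theta$, where $u\in U$ and $\theta\in\Sigma$. A scenario contains a bundle if it satisfies these guarantees and its schedule contains these types. A **shape** of a task $T$ is a finite set of bundles such that, in every scenario, $T$ is achievable if and only if the scenario contains one of them.*

For a scenario $\sigma$, let $\mathcal B(\sigma)$ consist of its guarantees from input ports to output ports, together with the types supplied by Lemma 3(b). By Lemma 3(a),
$$\sigma\preceq\sigma'\iff\sigma'\text{ contains }\mathcal B(\sigma).\tag{3}$$

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $q_1,q_2,\dots$ has $i<j$ with $q_i\le q_j$. Higman's lemma [14] states that the finite sequences over a wqo form a wqo, where one sequence is below another if it is termwise below a subsequence of it.

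THEOREM 2 (SHAPE). *Every task with finitely many ports has a shape.*

PROOF. For types $c$ and $c'$, put $c\le c'$ if they have the same input port and the sets of $c$ form a subsequence of those of $c'$. A schedule that contains $c'$ then contains $c$. Order guarantees by equality. Since $U$ and $\Sigma$ are finite, Higman's lemma shows that types and guarantees together form a wqo.

List each bundle in some order, and apply the lemma again. In any infinite sequence of scenarios there are $i<j$ such that every member of $\mathcal B(\sigma_i)$ is below a member of $\mathcal B(\sigma_j)$. Then $\sigma_i\preceq\sigma_j$ by (3). Thus $\preceq$ is a wqo.

Choose scenarios $\sigma_1,\sigma_2,\dots$ in which $T$ is achievable, each lying above none of the earlier ones, for as long as possible. The process stops after some number $m\ge0$ of steps. Every scenario in which $T$ is achievable then lies above some $\sigma_j$. By Theorem 1, $T$ is achievable in every scenario above some $\sigma_j$. By (3), $\{\mathcal B(\sigma_1),\dots,\mathcal B(\sigma_m)\}$ is a shape. □

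## 4.2 Plans

We next describe which bundles suffice for a task, without reference to a network. Fix a bundle $\mathcal B$ with types $c=\langle u_c;G^c_1,\dots,G^c_{k_c}\rangle$. A *position* is a vector $p\in\prod_c\{0,\dots,k_c\}$, which records how far each centibroom has been built. The *top* position is $(k_c)_c$. For a schedule $d$, let $\mathrm{pos}(d)_c$ be the length of the longest prefix of $c$ that $d$ contains.

For an output port $\theta$, let $p^\theta_c$ be the largest $h\le p_c$ with $\theta\in G^c_h$, or $0$ if there is none. We say that $\theta$ *sees* $u$ at $p$ if the guarantee $u\dashrightarrow\theta$ is in $\mathcal B$, or if $p^\theta_c>0$ for some $c$ with $u_c=u$.

DEFINITION 4 (PLAN). *A function $f(x,p)\in Y$ is **local** if each $f_\theta$ depends only on $p^\theta$ and on the inputs that $\theta$ sees at $p$. It is a **plan** for $T$ on $\mathcal B$ if, in addition, for all $x$ the pair $(x,f(x,p))$ lies in $S$ at every position, and in $\Gamma$ at the top.*

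Each bundle has a *canonical scenario* $\sigma(\mathcal B)$. It has an agent for each port, and a relay agent $\rho^c_h$ for each type $c$ and $1\le h\le k_c$. Write $\rho^c_0$ for the agent of $u_c$. Choose $H\ge1$ larger than every $k_c$. Place the input ports at time $0$ and the output ports at time $H$. The channels are:

- from $u$ to $\theta$, with bound $1$, for each guarantee $u\dashrightarrow\theta$ in $\mathcal B$;
- from $\rho^c_h$ to each $\theta\in G^c_h$, with bound $1$;
- from $\rho^c_{h-1}$ to $\rho^c_h$, with bound $H+1$.

For a position $p$, let $d_p$ consist of the arcs $(\langle\rho^c_{h-1},h-1\rangle,\langle\rho^c_h,h\rangle)$ with $1\le h\le p_c$. The schedule of $\sigma(\mathcal B)$ is $d_{\mathrm{top}}$.

Up to time $H$, a walk can cross a channel of the third kind only by an arc. Consequently $d_p|\theta=d_{p^\theta}$, and $u\leadsto_{d_p}\theta$ exactly when $\theta$ sees $u$ at $p$. The guarantees from input ports to output ports are exactly those of $\mathcal B$, and
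$$L_u(d_{\mathrm{top}})=D_u^*\cup\bigcup_{c:\,u_c=u}D_u^*(G^c_1)^*\cdots(G^c_{k_c})^*.\tag{4}$$
By Lemma 3 and closure under prefixing, a scenario $\sigma$ contains $\mathcal B$ if and only if $\sigma(\mathcal B)\preceq\sigma$.

THEOREM 3 (NORMAL FORM). *For a task $T$ with finitely many ports and a bundle $\mathcal B$, the following are equivalent.*

a) *$T$ is achievable in $\sigma(\mathcal B)$.*

b) *$T$ has a plan on $\mathcal B$.*

c) *$T$ is achievable in every scenario that contains $\mathcal B$.*

*Moreover, for every local $f$, every installation with the guarantees of $\mathcal B$ has a protocol with outputs $f(x,\mathrm{pos}(d))$. Its messages consist of at most $|U|$ input values and one counter in $\{0,\dots,k_c\}$ for each type $c$.*

PROOF. We begin with the protocol. Each agent keeps the input values that it has heard, and counters $q_c$ that are initially $0$. At each step it raises each counter to the largest value received. It then increments $q_c$ for as long as it has heard $x_{u_c}$, it has $q_c<k_c$, and its current node has a bound guarantee to every port of $G^c_{q_c+1}$. Finally it sends its values and counters to all neighbours.

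Let $p=\mathrm{pos}(d)$. The successive increments that produce a counter value form a centibroom, so $q_c\le p_c$ at every node. Conversely, let $\beta_1,\dots,\beta_{p_c}$ be a centibroom for the prefix of $c$ of length $p_c$. By induction, $q_c\ge h$ at $\beta_h$. If $h=p^\theta_c>0$, then $\beta_h\dashrightarrow\theta$. The counters at $\theta$ therefore satisfy $p^\theta_c\le q_c\le p_c$, and so $q^\theta=p^\theta$. Every input that $\theta$ sees at $p$ has also reached it. Hence $\theta$ can output $f_\theta(x,p)$.

In a scenario that contains $\mathcal B$ the position is the top one, so (b) implies (c). Clearly (c) implies (a). If $P$ achieves $T$ in $\sigma(\mathcal B)$, then $f(x,p)=\mathrm{out}_P(x,d_p)$ is local by Lemma 1, and is a plan. □

Call a protocol *all-case optimal* for $T$ if it meets the specification, and meets the goal under every schedule for which $T$ is achievable.

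COROLLARY 1. *Let $T$ have finitely many ports, and let $g$ be a set of guarantees from input ports to output ports.*

a) *There is a positive Boolean combination $\psi$ of formulas $C_{G_k}\cdots C_{G_1}(x_u=1)$ with the following property. In every installation whose guarantees are exactly $g$, the task is achievable under $r$ if and only if $\psi$ holds under $r$ with all Boolean inputs equal to 1.*

b) *For fixed $T$, achievability can be tested in time linear in the size of the space-time diagram up to the last port.*

c) *If the sets $X_u$ are finite, there is a constant $M_T$ such that, wherever $T$ is achievable, it is achievable with messages of at most $M_T$ bits.*

d) *There is one installation with guarantees exactly $g$ that has an all-case optimal protocol if and only if all such installations do.*

PROOF. Fix a shape. For (a), keep the bundles whose guarantees lie in $g$, and translate their types by Lemmas 3 and 4. For (b), a type of length $k$ is tested by $|\Sigma|$ backward searches, which find the nodes with a guarantee to each port, followed by $k$ forward searches. Part (c) follows by applying Theorem 3 to each bundle of the shape.

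For (d), let $\mathcal B$ consist of $g$ and all types in the shape. Suppose that the installation of $\sigma(\mathcal B)$ has an all-case optimal protocol $P$. In any $N$ with guarantees $g$, run the counter protocol for $f(x,p)=\mathrm{out}_P(x,d_p)$. It meets the specification. If $(N,d)$ contains a bundle of the shape, then so does the canonical installation under $d_{\mathrm{pos}(d)}$, and so the goal is met. □

## 4.3 The frequency exchange

We now verify the answers to Example 1. We describe plans for the case in which the order is given. Otherwise both stations keep their frequencies.

For $n=2$ and a broom, the stations switch at position $1$. For $n=3$ and the centipede $\mathsf{ABA}$, the successive positions receive $(1,2),(3,2),(3,1),(2,1)$. The centipede $\mathsf{BAB}$ is symmetric. For $n\ge4$, let $(p,q)$ be the position in the bundle $\{\mathsf{AB},\mathsf{BA}\}$. Station $\mathsf A$ picks $2$ if $q=2$, otherwise $3$ if $p\ge1$, and otherwise $1$. Station $\mathsf B$ picks $1$ if $p=2$, otherwise $4$ if $q\ge1$, and otherwise $2$.

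Conversely, a station that takes the other's frequency knows that the other has left it, and hence that the other knows of the order. By Lemma 4, both $\mathsf{AB}$ and $\mathsf{BA}$ are necessary. For $n=2$, each station switches exactly when the other does, so the argument iterates. All words are then necessary, and Lemma 3 gives a broom.

For $n=3$, suppose that the task is achievable with neither $\mathsf{ABA}$ nor $\mathsf{BAB}$. Closure under prefixing gives $D_u=\emptyset$, so the scenario lies below $\sigma(\{\mathsf{AB},\mathsf{BA}\})$. Theorems 1 and 3 yield a plan on this bundle. Station $\mathsf B$ picks $1$ at $(2,1)$, which it cannot tell from the top. It picks $2$ at $(1,0)$, where it does not see the order. Station $\mathsf A$ cannot tell either position from $(1,1)$, so it picks $3$ at $(1,1)$. By symmetry so does $\mathsf B$, a contradiction.

## 5. COMPUTING SHAPES

A task is *finite* if its port sets and value sets are finite. It is given by tables for $S$ and $\Gamma$. Whether it has a plan on a given bundle can be decided by exhaustive search. The difficulty is to know when enough bundles have been found.

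THEOREM 4. *There is an algorithm that computes a shape of every finite task with two output ports.*

PROOF. Let $\Sigma=\{\mathsf A,\mathsf B\}$. The *level* of an input $u$ in a scenario is the supremum of the lengths $\ell$ for which both alternating words of length $\ell$ lie in $L_u$. If the level is infinite, then $L_u=\Sigma^*$. If it is a finite $\ell$, then $L_u$ has no alternating word of length $\ell+2$, and is determined by its one or two longest alternating words. The *standard bundle* of a scenario lists its guarantees and, for each $u$, either these words or the broom $\langle u;\Sigma\rangle$. By (4), a scenario is equivalent under $\preceq$ to the canonical scenario of its standard bundle.

Since $\preceq$ is a wqo, every scenario in which $T$ is achievable lies above a minimal such scenario. It suffices to compute a bound $M$ on the finite levels in minimal scenarios. A shape is then obtained by listing all bundles that have a plan and consist of guarantees, brooms, and alternating words of length at most $M+1$.

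Put $n(m)=|Y|^{|X|(m+2)^{2|U|}}$. Let $\sigma$ be minimal, and suppose that the set $I$ of inputs with finite level greater than $m$ is nonempty. We claim that some input in $I$ has level at most $2n(m)+1$.

Let $\mathcal B_0$ be the standard bundle of $\sigma$ without the types of the inputs in $I$. It has at most $(m+2)^{2|U|}$ positions. Obtain $\mathcal B_n$ from it by adding a centipede type $(\mathsf{AB})^n$ from each $u\in I$. For large $n$ we have $\sigma\preceq\sigma(\mathcal B_n)$, so there is a plan on $\mathcal B_n$. Restrict the plan to the positions in which all new coordinates equal $h$. This gives tables $f^0,\dots,f^{2n}$, indexed by inputs and by positions of $\mathcal B_0$, with the following properties.

- Every table meets $S$, and the last one meets $\Gamma$ at the top.
- Between $f^{h-1}$ and $f^h$, only the component of the $h$-th letter of $(\mathsf{AB})^n$ can change.
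- The component $f^h_\theta$ is local with respect to $\mathcal B_0$, except that it may also use the inputs in $I$ if $\theta$ occurs among the first $h$ letters.

Conversely, any sequence with these properties yields a plan on $\mathcal B_n$, by using the table with index $\min_{u\in I}h_u$ when the new coordinates are $(h_u)_{u\in I}$. This function is local because $(\min_u h_u)^\theta=\min_u h_u^\theta$.

If $f^h=f^{h'}$ for even indices $2\le h<h'$, deleting $f^{h+1},\dots,f^{h'}$ preserves the three properties. There are at most $n(m)$ different tables, so $T$ has a plan on $\mathcal B_n$ for some $n\le n(m)$. An input of finite level has $|D_u|\le1$. By (4), the inputs in $I$ therefore have level at most $2n+1$ in $\sigma(\mathcal B_n)$. If all their levels in $\sigma$ were larger than this, then $\sigma(\mathcal B_n)$ would be strictly below $\sigma$. This proves the claim.

Set $m_0=0$ and $m_{i+1}=\max\{m_i,\,2n(m_i)+1\}$. By the claim and induction, the $i$-th smallest finite level of $\sigma$ is at most $m_i$. So we may take $M=m_{|U|}$. □

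This proof merges several long centipedes into one. A third port can prevent the merging, and can force a plan to fill a two-dimensional region.

THEOREM 5. *No algorithm computes a shape of every finite task with three output ports and two Boolean inputs. Nor does any algorithm compute, for every such task, a bound on the lengths of the types in some shape.*

PROOF. By the unsolvability of the word problem for groups, it is undecidable whether a closed edge path $\gamma$ in a finite two-dimensional simplicial complex $K$ is contractible (see [18]). We may assume that $\gamma$ is a simple cycle with at least four edges: attach a triangulated annulus along the given path, and take its other boundary.

Cut $\gamma$ into four paths $Q_1,Q_2,Q'_1,Q'_2$, in cyclic order, each with at least one edge. Call a continuous map $F:[0,1]^2\to K$ a *filling* if $F(s_1,s_2)\in Q_j$ when $s_j=0$, and $F(s_1,s_2)\in Q'_j$ when $s_j=1$. The four paths are contractible, and consecutive ones meet in a single point. So a filling exists exactly when $\gamma$ is contractible.

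Represent the points of $K$ by barycentric coordinates, with the maximum norm. The *carrier* of a point is the smallest simplex that contains it. Let $\Lambda$ be the finite set of points whose coordinates are multiples of $1/100$. Fix a rounding map that moves each point, by at most $1/100$, to a point of $\Lambda$ in its carrier.

**The task $T_K$.** The inputs are bits $x_1,x_2$ at ports $u_1,u_2$. Port $\mathsf A$ outputs a point $z_{\mathsf A}\in\Lambda$ and a bit $a_1$. Port $\mathsf B$ outputs a point $z_{\mathsf B}\in\Lambda$ and a bit $a_2$. Port $\mathsf C$ outputs bits $e_1,e_2$. The specification requires $\|z_{\mathsf A}-z_{\mathsf B}\|\le1/20$ and, for $j=1,2$,
$$x_j=0\Rightarrow z_{\mathsf A}\in Q_j,\qquad a_j\le e_j,\qquad e_j=1\Rightarrow z_{\mathsf A}\in Q'_j .$$
The goal is that $a_1=a_2=1$ when $x=(1,1)$. For $n\ge1$, let $\mathcal B_n$ consist of the two centipede types
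$$\langle u_1;(\mathsf{AB})^n\mathsf{CA}\rangle\qquad\text{and}\qquad\langle u_2;(\mathsf{AB})^n\mathsf{CB}\rangle .$$
We show that $T_K$ has a plan on some $\mathcal B_n$ if and only if a filling exists.

**From a filling to a plan.** By uniform continuity, choose $n$ so that $F$ changes by at most $1/50$ when each argument changes by at most $1/(2n-1)$. Put $s(h)=\min\{1,h/(2n-1)\}$. For $\theta\in\{\mathsf A,\mathsf B\}$, let $z_\theta$ be the rounding of
$$F\big(x_1\,s(p_1^\theta),\ x_2\,s(p_2^\theta)\big).$$
Set $e_j=x_j$ if $p_j\ge2n+1$, and $a_j=x_j$ if $p_j=2n+2$. In all other cases these bits are $0$.

This function is local, since a port that does not see $u_j$ has $p_j^\theta=0$. The numbers $p_j^{\mathsf A}$ and $p_j^{\mathsf B}$ either differ by at most $1$ or are both at least $2n-1$. Hence $\|z_{\mathsf A}-z_{\mathsf B}\|\le1/50+2/100<1/20$. The $j$-th argument used by $\mathsf A$ is $0$ if $x_j=0$, and is $1$ if $e_j=1$. Rounding stays within carriers, so the conditions on $z_{\mathsf A}$ hold. The inequalities $a_j\le e_j$ and the goal are immediate.

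**From a plan to a filling.** Fix $x=(1,1)$. For $p$ in the grid $\{0,\dots,2n\}^2$, let $z(p)$ be the point output by $\mathsf A$. If $p_j=0$, then $\mathsf A$ does not see $u_j$, and so $z(p)\in Q_j$.

Port $\mathsf A$ cannot tell $(2n+2,2n)$ from the top, so $a_1=e_1=1$ there. Port $\mathsf C$ cannot tell that position from $(2n+1,q)$, for any $q\le2n$. Hence $z_{\mathsf A}\in Q'_1$ at $(2n+1,q)$. Since $\mathsf A$ cannot tell this position from $(2n,q)$, we get $z(2n,q)\in Q'_1$.

Likewise, $\mathsf B$ cannot tell $(2n,2n+2)$ from the top, so $e_2=1$ there. Port $\mathsf C$ cannot tell that position from $(q,2n+1)$, which $\mathsf A$ cannot tell from $(q,2n)$. Thus $z(q,2n)\in Q'_2$.

A unit step in the grid is invisible to one of $\mathsf A$ and $\mathsf B$, so it changes $z$ by at most $1/10$. The values of $z$ at the corners of a unit square are therefore within $1/5$ of one another. Let $\lambda(p)$ be a vertex of $K$ at which $z(p)$ has coordinate at least $1/3$. If $p$ and $p'$ are corners of the same square, then $z(p)$ has a positive coordinate at $\lambda(p')$. So $\lambda$ sends all four corners into the carrier of $z(p)$. It follows that $\lambda$ is a simplicial map on the triangulated grid, and that it sends each side into the corresponding path. After rescaling, it is a filling.

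**The reduction.** Suppose that we could compute a number $k\ge1$ bounding the lengths of the types in some shape of $T_K$. If $T_K$ has a plan on $\mathcal B_n$, then $\sigma(\mathcal B_n)$ contains a bundle of that shape. In $\sigma(\mathcal B_n)$, no input port has a guarantee to an output port, and no node has guarantees to two output ports. So the bundle consists of centipede types. By (4), their words lie in $(\mathsf A^*\mathsf B^*)^n\mathsf C^*\mathsf A^*$ for $u_1$, and in $(\mathsf A^*\mathsf B^*)^n\mathsf C^*\mathsf B^*$ for $u_2$. Since they have length at most $k$, they also lie in these languages with $n$ replaced by $k$. Hence $T_K$ is achievable in $\sigma(\mathcal B_k)$, and has a plan on $\mathcal B_k$.

Thus $\gamma$ is contractible if and only if $T_K$ has a plan on $\mathcal B_k$. The latter is decidable, a contradiction. An algorithm that computes a shape would in particular supply $k$. □

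## 6. CONCLUSIONS

Centipedes were introduced to explain linearly ordered responses. Theorem 1 shows that, together with bound guarantees, they determine everything that a delivery pattern contributes to any input-output task in this model. For finitely many ports, the dependence is always expressed by finitely many centibrooms. The sets of centibrooms that Ben-Zvi and Moses found for ordered responses are therefore, up to a finite choice among such sets, the general form of the answer. By Theorem 5, the centibrooms involved can be longer than any computable function of the size of the task.

Independence of the delays is essential. Suppose that a source is joined to two agents by lossy channels, and that the environment promises to deliver at least one of its two messages on time. In the run where both arrive, the promise adds no nested knowledge of the input. Yet it makes a new task solvable, in which each agent reports the input or abstains, and at least one reports. It remains open what a complete invariant looks like under promises of this kind, such as a bound on the number of failures.

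Other questions also remain. Theorem 1 covers tasks with infinitely many ports, but Theorem 2 does not, and we do not know which temporal specifications have finite shapes that are uniform in time. Requirements that agents remain ignorant of some fact are not relations between inputs and outputs, and are not treated here. Finally, the bound in Theorem 4 is a tower of exponentials, and we do not know the true growth of shapes for two output ports.
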